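# CERTIFIED REJECTION IN LIVE SEARCH: OPTIMIZERS THAT FORGET THEIR REJECTIONS PAY ONLY A LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified early rejection abandons a candidate prompt once a level-$\alpha$ audit finds that it will not beat the incumbent. If the candidates are fixed in advance, the best one is lost with probability at most $\alpha$. In a live search the known guarantee charges $\alpha$ for every improving candidate. We ask what happens in a *forgetful* run, where the optimizer and its audits may depend arbitrarily on the surviving candidates but return to their previous state after a rejection. On $n$ binary-scored rows the penalty is then logarithmic in $n$, for any number of candidates. For forgetful runs that stop by themselves we find the exact worst-case probability of loss, which is at most $1-(n+1)^{-\alpha/(1-\alpha)}$. Under a budget on candidates or rows, the best multiplier of $\alpha$, as $\alpha\to0$, is an explicit number $c_n=\ln n+o(1)$. At $n=300$ and $\alpha=1\%$, forgetting lowers the worst case from 95.1% to at most 5.8%. For runs with partial memory we find the sharp exponent, in terms of the largest posterior probability that a rejection was wrong. Finally we determine, as $n\to\infty$ and for runs of unrestricted length, how many rows any auditor can safely skip in the worst case. Skipping a constant fraction needs a gap to the incumbent of order $\sqrt{n\ln\ln n}$ against forgetful optimizers, and $\sqrt{n\ln n}$ against all optimizers.

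## 1 INTRODUCTION

A developer who adds early rejection to a prompt optimizer uses it inside the search, where each decision affects what is proposed next. Anonymous (2026) show that such audits skip about a third of the validation rows on recorded runs of GEPA (Agrawal et al., 2025). They also prove that one error budget $\alpha$ protects a whole run, provided the candidates are fixed beforehand. For live search they give a counterexample: present one small improvement after another, and stop at the first rejection. Their remedy is to divide the budget among the audits.

The optimizer in that counterexample reacts to a rejection. Their live GEPA runs suggest a different model, since there a rejected prompt is simply left out of the pools from which later prompts are bred. We ask: if a rejection leaves no trace in the optimizer, how much of the one-budget guarantee survives?

**Two kinds of adaptivity.** All but a logarithm survives, and the logarithm is necessary. A fixed stream knows how many candidates it has presented, but not which survived. A forgetful optimizer knows the survivors, but not how many candidates it has presented. The first pays a factor $1$ and the second a factor of about $\ln n$. An optimizer that knows both can pay a factor $n$.

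**Contributions.**

- **The exact price of learning from survivors.** For self-stopping forgetful runs we bound the probability of loss given the returned count. The bound is sharp for every law of that count and yields the exact worst case (Theorem 1).
- **Budgets.** If a forgetful run is cut off by a budget on candidates or rows, the penalty is still logarithmic, with a multiplier that is sharp as $\alpha\to0$ (Theorem 2).
- **Partial memory.** If the run's memory never gives a wrong rejection posterior probability above some $\theta<1$, the worst-case chance of keeping the best candidate decays polynomially in $n$. We find the exponent (Theorem 3).
- **A ceiling for live search.** We find the asymptotic worst-case share of rows that can be skipped in long runs. The converse covers auditors that remember everything and choose rows adaptively (Theorem 4).

**Practical takeaway.** Checkpoint the optimizer before each proposal. After a rejection, restore the checkpoint and draw fresh randomness. Audits at level roughly $\delta/\ln n$ then lose the best presented count with probability at most $\delta$, whatever the budget.

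## 2 RELATED WORK

**Testing against a moving incumbent.** The closest work is Anonymous (2026), whose setting and loss event we adopt. Their fixed-stream theorem is related to the fixed-sequence certificates of Anthony & Salehzadeh Nobari (2026). For adaptive streams they bound the probability of loss by $\alpha$ times the expected number of improving candidates. Summable error levels are also used in the hill climber PALO (Greiner, 1996) and, for false adoptions, by Guo (2026). We know of no earlier bound on this loss that exploits forgetting.

**Adaptive sampling and selection.** Ben-Eliezer & Yogev (2020) show that sampling from an adaptive stream costs the logarithm of the number of ranges. Alon et al. (2021) sharpen this to the Littlestone dimension. Those results limit how many items of a range are missed. Here one missed item is already a failure, and their adversary, who learns every decision, can make it almost certain. Two of our lower bounds adapt the bisection attack of Ben-Eliezer & Yogev. Paying for a data-chosen index through exponential moments is familiar from Russo & Zou (2016), and the deletion step in Theorem 2 is modelled on the Mecke formula (Last & Penrose, 2017). Blum & Hardt (2015) also restrict feedback, in order to protect a reused holdout; our audits always use fresh randomness.

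## 3 METHOD

### 3.1 SETTING

**Live runs.** A candidate is a $0/1$ vector on $n$ rows, and its *count* is its number of ones. At each step $t=1,2,\dots$ the optimizer either presents a candidate or is *idle*, for example because its own minibatch check removed the proposal. A halted optimizer is idle forever. A presented candidate is either *rejected* or *survives* and is fully evaluated. For simplicity, the data of a step take countably many values.

Let $B_0$ be the seed count, $B_t$ the largest count among the seed and the survivors through step $t$, and $B=\lim_t B_t$ the returned count. Fix an integer tolerance $d\ge0$ and $0<\alpha<1$. The candidate of step $t$ is *protected* if its count exceeds $B_{t-1}+d$. The audits have *level* $\alpha$ if, given the whole past and the candidate, a protected candidate is rejected with probability at most $\alpha$. A presented candidate is *lost* if its count exceeds $B+d$, and *loss* is the event that some candidate is lost. Put

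$$\beta=\frac{\alpha}{1-\alpha},\qquad K=\Big\lfloor\frac{n-B_0}{d+1}\Big\rfloor,\qquad X=\Big\lfloor\frac{B-B_0}{d+1}\Big\rfloor,\qquad z_\ell=\mathbb P(X=\ell\mid X\ge\ell).$$

We call $X\in\{0,\dots,K\}$ the *gain*, and assume $K\ge1$.

**Forgetting.** An optimizer is *forgetful* if it has a state $S_t$, which includes $B_t$, with two properties:

1. Its action at step $t$ and its update rule depend only on $S_{t-1}$ and fresh randomness, and not otherwise on $t$.
2. $S_t=S_{t-1}$ whenever step $t$ is a rejection.

The state may hold everything about all survivors and idle steps. A *run* is forgetful if, in addition, the audit rule is chosen from the state alone. This holds for the rules of Anonymous (2026), which depend only on $n$, $\alpha$ and the incumbent count.

### 3.2 THE EXACT WORST CASE

**Theorem 1** (Forgetful runs). *In a forgetful run with level-$\alpha$ audits and no external budget,*

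$$\mathbb P(\text{no loss}\mid X=\ell)\ \ge\ z_\ell^{\,\beta}\qquad\text{whenever }\mathbb P(X=\ell)>0. \tag{1}$$

*In particular $\mathbb P(\text{loss})\le1-(1+\mathbb EX)^{-\beta}$. For every law on $\{0,\dots,K\}$, forgetful runs with that law of $X$ approach equality in (1) for all $\ell$ at once. The supremum of $\mathbb P(\text{loss})$ over all such runs is $1-u_K$, where*

$$u_0=1,\qquad u_{k+1}=u_k\Big(1-\alpha\big((1-\alpha)u_k\big)^{1/\beta}\Big).$$

*For fixed $\alpha$, $u_K\sim\big((1-\alpha)^{1/\alpha}K\big)^{-\beta}$ as $K\to\infty$.*

Every chance to wrongly reject a candidate above level $\ell$ comes with a chance, at least $1/\beta$ times larger, to accept one. A run that ends at $\ell$ has missed all the latter chances. The probability $z_\ell$ of ending there therefore limits their total (Appendix B).

### 3.3 RUNS WITH A BUDGET

A budget counter remembers rejections, so it needs its own argument. Give each step a nonnegative cost, which may depend on the state, the candidate and its audit. Assume that a survivor costs at least $1$ and a rejection at most $1$. Under a *budget* $R$, a new step begins only while the total cost is below $R$. Counting candidates fits this model. So does counting the rows actually read, in units of $n$, which lets the optimizer reinvest its savings. Define

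$$c_0=0,\qquad c_{k+1}=c_k+e^{-c_k}.$$

**Theorem 2** (Budgeted runs). *In a forgetful run with level-$\alpha$ audits and any budget, the expected number of lost candidates is at most $\beta c_K$. Over all such runs and budgets,*

$$\alpha(1-\alpha)^{K-1}c_K\ \le\ \sup\mathbb P(\text{loss})\ \le\ \frac{\alpha}{1-\alpha}\,c_K .$$

*Moreover $\ln(K+1)\le c_K\le\ln(K+2+\ln K)$.*

Deleting one rejection from a run leaves a legitimate run whose budget is smaller by at most one. The proof compares every rejection with that single shorter run (Appendix C).

### 3.4 PARTIAL MEMORY

Any adaptive run can be described by a *record*. After each step an entry is appended that shows whether there was a survivor, its count if so, and any other chosen information about the step. The requirement is that, given the whole past, the law of the next step depends only on the record. Let $\mathcal G_t$ be generated by the first $t$ entries. The run has *suspicion at most* $\theta$ if, almost surely for every $t$,

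$$\mathbb P(\text{step }t\text{ rejected a protected candidate}\mid\mathcal G_t)\le\theta .$$

**Theorem 3** (The exponent of partial memory). *Let $0<\theta<1$ and*

$$\gamma=\frac{-\ln(1-\theta)}{\ln(1+\theta/\beta)} .$$

*With level-$\alpha$ audits and suspicion at most $\theta$, we have $\mathbb P(\text{no loss}\mid X=\ell)\ge z_\ell^{\,\gamma}$ whenever $\mathbb P(X=\ell)>0$. Hence*

$$\mathbb P(\text{no loss})\ge(1+\mathbb EX)^{-\gamma}\ge(K+1)^{-\gamma}.$$

*For every $K$, some such run has $\mathbb P(\text{no loss})\le C(K+1)^{-\gamma}$, where $C$ depends only on $\alpha$ and $\theta$. With no restriction on suspicion, the least value of $\mathbb P(\text{no loss})$ is $(1-\alpha)^K$.*

The proof is in Appendix A. The last value is attained by the counterexample of Anonymous (2026).

**Counting rejections.** Suppose the entry for a rejection says only that one occurred. This permits schedules and patience-based stopping. Suppose also that, after every record, the next presented candidate is rejected with probability at least $q$, where $\alpha<q<1$. A wrong rejection is at most $\beta$ times as likely as a survival, so the suspicion is at most $\beta(1-q)/q$. Frequent correct rejections conceal the wrong ones.

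### 3.5 THE CEILING IN LIVE SEARCH

So far the audit level was fixed. An auditor might hope to do better by varying it, or by remembering what the optimizer forgets. Here an *auditor* is any procedure that reads rows of the current candidate, in any adaptive order, and may reject it. It may know the entire past, but it learns about the current candidate only by reading rows.

**Theorem 4** (Live ceiling). *Let $d=0$. Consider either the class of forgetful optimizers, with $L_n=\ln\ln n$, or the class of all optimizers, with $L_n=\ln n$. Let $g=g_n$ be positive integers with $g^2/(nL_n)\to\kappa\in[0,\infty)$, and put*

$$x^*=\frac{2\kappa}{1+2\kappa}.$$

*Fix $\delta,\varepsilon\in(0,1)$. As $n\to\infty$:*

*(a) Some auditor has $\mathbb P(\text{loss})\le\delta$ against every optimizer in the class, with or without a budget. On each candidate at least $g$ below its incumbent, it skips at least $(x^*-\varepsilon)n$ rows with probability $1-o(1)$, uniformly over histories.*

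*(b) Some optimizer in the class halts almost surely, and each of its candidates is exactly $g$ below the incumbent with conditional probability at least $1-2/n$. Against it, uniformly over auditors,*

$$\mathbb P\big(\text{no loss, and more than a fraction }x^*+\varepsilon\text{ of all presented rows is skipped}\big)\to0 .$$

The proof is in Appendix D. For gaps with $\sqrt{n\ln\ln n}\ll g\ll\sqrt{n\ln n}$, almost all of a weak candidate's rows can be skipped if the optimizer is known to forget. Without that knowledge, no fixed fraction can be promised.

## 4 RESULTS AT 300 ROWS

Table 1 evaluates the bounds at the validation size and audit level used by Anonymous (2026). With at most $m\le300$ unrestricted candidates the worst case is $1-0.99^m$, which exceeds the budgeted forgetful bound from $m=6$ on.

Table 1: Worst-case probability of loss for any number of candidates. The last column takes $K=300$ and $\alpha=1\%$. These are evaluations of proved formulas, not measurements.

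| run | worst case | value |
|---|---|---|
| fixed stream (Anonymous, 2026) | $\alpha$ | 1% |
| forgetful, self-stopping | $1-u_K$ | between 4.6% and 4.9% |
| forgetful, any budget | $\le\beta c_K$ | at most 5.8% |
| counts rejections, $q=0.6$ | $\le1-(K+1)^{-\gamma}$ | at most 7.3% |
| unrestricted | $1-(1-\alpha)^K$ | 95.1% |

## 5 DISCUSSION

**What forgetting buys.** A long forgetful run may reject many protected candidates. Most of these mistakes are harmless, because the restored state can produce an equally good candidate again. To turn mistakes into losses reliably, an optimizer must change course when one occurs, and Theorem 3 measures how much it must know to do so.

### 5.1 LIMITATIONS

The guarantees compare the returned count with the best candidate presented in the same run. They say nothing about test accuracy, or about what an unaudited search would have found. Rollback prevents learning from rejected prompts, including keeping a list of them to avoid repeats. We ran no experiments on its effect, and we do not claim that any released optimizer is forgetful without it. The budgeted worst case is determined only to first order in $\alpha$. Theorem 4 is asymptotic, and its converse uses long runs with idle steps.

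## A PROOF OF THEOREM 3

**Witnesses.** Fix $\ell\in\{0,\dots,K\}$. An *$\ell$-witness* is a protected candidate with count at least $B_0+(\ell+1)(d+1)$. Let $W_t$ indicate that an $\ell$-witness is rejected at step $t$, and $I_t$ that one survives. Three facts follow from the definitions.

- (W1) If $X=\ell$, every lost candidate is a rejected $\ell$-witness, since its count is at least $B+d+1$.
- (W2) If $X\le\ell$, then $I_t=0$ for all $t$.
- (W3) Given the past before step $t$, the mean of $W_t$ is at most $\beta$ times the mean of $I_t$.

**Lemma 5** (Selection). *If $V\ge1$, $\mathbb E[V;X\le\ell]\le1$ and $\mathbb P(X=\ell)>0$, then $\mathbb E[V\mid X=\ell]\le1/z_\ell$.*

*Proof.* $\mathbb E[V;X=\ell]\le1-\mathbb E[V;X<\ell]\le\mathbb P(X\ge\ell)$. Divide by $\mathbb P(X=\ell)$. □

**The bound.** Put $\rho_t=\mathbb E[W_t\mid\mathcal G_t]\in[0,\theta]$ and $U=\prod_{t\ge1}(1-\rho_t)$. The joint law of the first $t$ steps is a product whose $s$-th factor involves only the data of step $s$ and the earlier entries. Given $\mathcal G_t$, these steps are therefore independent, and step $s$ has its conditional law given $\mathcal G_s$. Passing to the limit, $U$ is the probability, given the entire record, that all $W_t$ vanish. The record determines $X$, so (W1) gives

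$$\mathbb P(\text{no loss}\mid X=\ell)\ge\mathbb E[U\mid X=\ell]. \tag{2}$$

The convex function $(1-\rho)^{-1/\gamma}$ equals $1+\rho/\beta$ at $\rho=0$ and, by the choice of $\gamma$, at $\rho=\theta$. It thus lies below that line on $[0,\theta]$. Also $I_t$ is $\mathcal G_t$-measurable, and $I_t=1$ forces $\rho_t=0$. Hence

$$0\le(1-I_t)(1-\rho_t)^{-1/\gamma}\le1+\rho_t/\beta-I_t .$$

By (W3) the right side has mean at most $1$ given $\mathcal G_{t-1}$. So $\prod_{s\le t}(1-I_s)(1-\rho_s)^{-1/\gamma}$ is a nonnegative supermartingale starting at $1$. Fatou's lemma and (W2) give $\mathbb E[U^{-1/\gamma};X\le\ell]\le1$. By Jensen's inequality for $v\mapsto v^{-\gamma}$ and Lemma 5,

$$\mathbb E[U\mid X=\ell]\ge\mathbb E[U^{-1/\gamma}\mid X=\ell]^{-\gamma}\ge z_\ell^{\,\gamma}.$$

With (2), this is the conditional bound. Since $\mathbb E[1/z_X]\le\sum_{\ell=0}^K\mathbb P(X\ge\ell)=1+\mathbb EX$, a second use of Jensen's inequality gives

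$$\mathbb P(\text{no loss})\ge\mathbb E\,z_X^{\,\gamma}\ge(1+\mathbb EX)^{-\gamma}. \tag{3}$$

**Sharpness.** At each step, with probability $p$, present a candidate exactly $d+1$ above the incumbent; otherwise be idle. Let the audit reject it with probability exactly $\alpha$. Record the survivors, and give all other steps the same blank entry.

A step is blank with probability $q=1-(1-\alpha)p$, and its suspicion is then $\alpha p/q$. Choose $p\in(0,1)$ to make this equal to $\theta$. Then $1+\theta/\beta=1/q$, so $q^\gamma=1-\theta$. At gain $\ell<K$, halt after $j_\ell\ge0$ consecutive blanks. This gives $z_\ell=q^{j_\ell}$ and

$$\mathbb P(\text{no loss}\mid X=\ell)=(1-\theta)^{j_\ell}=z_\ell^{\,\gamma}.$$

For $k=K-\ell\ge1$, let $z_\ell$ be the smallest power of $q$ that is at least $\min\{1,(1+\gamma)/k\}$. Then $z_\ell\le(1+\gamma)/(qk)$ and $1-z_\ell\le e^{-(1+\gamma)/k}$. Gain $K$ is never reached, and gain $K-k$ is reached with probability at most

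$$\exp\Big(-(1+\gamma)\sum_{i=k+1}^K\frac1i\Big)\le\Big(\frac{k+1}{K+1}\Big)^{1+\gamma}.$$

Therefore

$$\mathbb P(\text{no loss})\le\sum_{k=1}^K\Big(\frac{k+1}{K+1}\cdot\frac{1+\gamma}{qk}\Big)^{1+\gamma}\le\Big(\frac{2(1+\gamma)}q\Big)^{1+\gamma}(K+1)^{-\gamma}.$$

**Unrestricted runs.** Each protected candidate survives with conditional probability at least $1-\alpha$. Once $K$ have survived, no candidate can be protected. So with probability at least $(1-\alpha)^K$ none is ever rejected. Equality holds if the optimizer always presents a count $d+1$ above the incumbent and halts at the first rejection or at gain $K$, with audits of exact size $\alpha$. □

## B PROOF OF THEOREM 1

**The bound.** Slow the run down. At each step, independently, take a real step with probability $\eta$ and otherwise do nothing. The joint law of $X$ and the loss event is unchanged.

Give rejections and do-nothing steps the same blank entry. For every other step, record the new state and the survivor's count, if any. Because the run is forgetful, this record determines the state and hence the law of the next step. The suspicion is at most $\theta=\eta\alpha/(1-\eta)$. Apply Theorem 3 and let $\eta\to0$, so that $\gamma\to\beta$. This proves (1), and (3) with $\beta$ in place of $\gamma$.

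**The staircase.** Fix a law of $X$ and an integer $J$. The states are pairs $(\ell,i)$ with $0\le i\le J$, starting from $(0,0)$. At $i=J$ the optimizer halts. At $i<J$ it acts as follows.

- With probability $p_\ell$ it presents a candidate exactly $d+1$ above the incumbent. A survivor moves the state to $(\ell+1,0)$.
- Otherwise it is idle and moves to $(\ell,i+1)$.

Use any level-$\alpha$ rule that rejects this candidate with probability exactly $\alpha$. Having reached gain $\ell$, the run halts there with probability $\big((1-p_\ell)/(1-\alpha p_\ell)\big)^J$. Choose $p_\ell\in[0,1]$ to make this equal to $z_\ell$.

It halts there without loss exactly when it presents nothing at that gain, which has probability $(1-p_\ell)^J$. If $z_\ell>0$, then as $J\to\infty$ we have $(1-\alpha)Jp_\ell\to\ln(1/z_\ell)$. So $(1-p_\ell)^J\to z_\ell^{1/(1-\alpha)}=z_\ell^{1+\beta}$, and (1) is sharp for all $\ell$ together.

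**The worst law.** By the last two paragraphs, the infimum of $\mathbb P(\text{no loss})$ is the minimum of $\sum_{\ell=0}^K z_\ell^{1+\beta}\prod_{i<\ell}(1-z_i)$ over $z_0,\dots,z_{K-1}\in[0,1]$, with $z_K=1$. Splitting off the first term gives

$$u_0=1,\qquad u_{k+1}=\min_{0\le z\le1}\big\{z^{1+\beta}+(1-z)u_k\big\}.$$

The minimizer satisfies $z^\beta=(1-\alpha)u_k$, and the minimum is $u_k(1-\alpha z)$. This is the stated recursion.

Put $y_k=u_k^{-1/\beta}$ and $a=\alpha(1-\alpha)^{1/\beta}$. Then $y_{k+1}-y_k=\varphi(y_k)$, where $\varphi(y)=y\big((1-a/y)^{-1/\beta}-1\big)$. By convexity of $v\mapsto(1-av)^{-1/\beta}$, the function $\varphi$ decreases on $[1,\infty)$ to the limit $a/\beta=(1-\alpha)^{1/\alpha}$. Hence $y_K/K\to(1-\alpha)^{1/\alpha}$. □

At $\alpha=1\%$ the increments lie between $0.366$ and $\varphi(1)<0.444$. So $110<y_{300}<135$, which gives the range in Table 1.

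**The logarithm without idle steps.** Take $d=0$ and $k$ with $2^{k+1}-2\le n-B_0$. In round $i=1,\dots,k$, present a candidate either $1$ or $2^{k-i+1}$ above the incumbent, with equal probabilities, until one survives. Let the audit reject every candidate with probability $\alpha$. Some rejection occurs with probability $1-(1-\alpha)^k$. Given this, with probability $1/4$ the first rejected candidate is the high one and that round's survivor is the low one. Later rounds add at most $2^{k-i+1}-2$, so the high candidate is lost. Thus $\mathbb P(\text{loss})\ge\frac14\big(1-(1-\alpha)^k\big)$, for a hill climber whose state changes only on strict improvement.

## C PROOF OF THEOREM 2

Let the run continue past its budget. Write $\mathcal F_t$ for its history, $X_t$ for its gain and $C_t$ for its total cost after $t$ steps. Put

$$N=\inf\{t\ge0:C_t\ge R\},\qquad\sigma=\inf\{t\ge0:C_t\ge R-1\}.$$

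Either may be infinite. The budgeted run consists of the first $N$ steps. Let $w(s,\ell)$ and $a(s,\ell)$ be the probabilities that a step from state $s$ rejects an $\ell$-witness, or lets one survive. By (W3), $w\le\beta a$.

**Deleting a rejection.** Let $Q(s,r)$ be the law of the final gain of a run started in state $s$ with budget $r$. Gains are still measured from $B_0$, and no step is taken if $r\le0$. This law is stochastically nondecreasing in $r$.

Condition on $\mathcal F_t$ with $t<N$. If step $t+1$ rejects a given candidate at cost $c\le1$, the state is again $S_t$, so $X_N$ has conditional law $Q(S_t,R-C_t-c)$. This dominates $Q(S_t,R-C_t-1)$, which is the law of $X_{\max(\sigma,t)}$ given $\mathcal F_t$ alone.

By (W1) the candidate is lost only if it is an $X_N$-witness. The indicator of being an $\ell$-witness is nonincreasing in $\ell$. Averaging over the rejected candidate and its cost gives

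$$\mathbb P(\text{the candidate of step }t+1\text{ is lost}\mid\mathcal F_t)\le\mathbb E\big[w(S_t,X_{\max(\sigma,t)})\mid\mathcal F_t\big].$$

Summing over $t$,

$$\mathbb E[\#\text{lost}]\le\beta\,\mathbb E\sum_{0\le t<\sigma}a(S_t,X_\sigma)+\beta\,\mathbb E\sum_{\sigma\le t<N}a(S_t,X_t). \tag{4}$$

**The two sums.** Let $z_\ell$ now refer to the law of $X_\sigma$, and put $A_\ell=\sum_{t<\sigma}a(S_t,\ell)$. Since $(1-a)e^a\le1$, the product $\prod_{s\le t}(1-I_s)e^{a(S_{s-1},\ell)}$ is a nonnegative supermartingale. Stopping it at $\sigma$ and using (W2) gives $\mathbb E[e^{A_\ell};X_\sigma\le\ell]\le1$. Lemma 5 and Jensen's inequality yield $\mathbb E[A_\ell\mid X_\sigma=\ell]\le\ln(1/z_\ell)$. There are no $K$-witnesses, so $A_K=0$.

The second expectation in (4) is the expected number of steps in $(\sigma,N]$ at which a witness for the current gain survives. Since $C_\sigma\ge R-1$, the first survivor after $\sigma$ ends the run. This expectation is therefore at most $\mathbb P(X_\sigma<K)$. Altogether,

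$$\mathbb E[\#\text{lost}]\le\beta\sum_{\ell<K}z_\ell\Big(1+\ln\frac1{z_\ell}\Big)\prod_{i<\ell}(1-z_i), \tag{5}$$

where terms of probability zero are omitted. For $c\ge0$, the maximum of $z(1+\ln(1/z))+(1-z)c$ on $[0,1]$ is $c+e^{-c}$, attained at $z=e^{-c}$. By induction the sum in (5) is at most $c_K$, with equality at $z_\ell=\exp(-c_{K-1-\ell})$.

**Sharpness.** Take $R=K$, and let every presented candidate cost $1$. Run the staircase with free idle steps and $p_\ell=\lambda_\ell/J$, where $\lambda_\ell=c_{K-1-\ell}$. Where it would halt at gain $\ell<K$, let it instead take one idle step of cost $K-1-\ell$. It then presents a candidate $d+1$ above the incumbent until one survives.

As $J\to\infty$, the staircase reaches gain $\ell$ without a rejection with limiting probability $(1-\alpha)^\ell\prod_{i<\ell}(1-e^{-\lambda_i})$. From there, two disjoint events exhaust the budget and cause a loss.

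- Exactly one candidate is presented before the $J$ idle steps are over, and it is rejected. The limiting probability is $\alpha\lambda_\ell e^{-\lambda_\ell}$.
- None is presented, and the candidate after the costly idle step is rejected. The limiting probability is $\alpha e^{-\lambda_\ell}$.

Summing over $\ell<K$ and using the equality case above gives at least $\alpha(1-\alpha)^{K-1}c_K$.

**Size of $c_K$.** The numbers $y_k=e^{c_k}$ satisfy $y_0=1$ and $y_{k+1}=y_ke^{1/y_k}$. Since $1+v\le e^v\le1+v+v^2$ on $[0,1]$, we have $1\le y_{k+1}-y_k\le1+1/y_k$. So $y_k\ge k+1$, and then $y_K\le K+1+\sum_{k=1}^K1/k\le K+2+\ln K$. □

## D PROOF OF THEOREM 4

**Part (a).** For the forgetful class choose $\alpha$ with $\beta c_n=\delta$. For the full class choose $\alpha=\delta/n$. In both cases $\ln(1/\alpha)\sim L_n$. By Theorems 1–3, a level-$\alpha$ rule that depends only on the incumbent has $\mathbb P(\text{loss})\le\delta$.

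We may assume $x=x^*-\varepsilon>0$. Read $m=\lfloor(1-x)n\rfloor$ uniformly random distinct rows, and let $s$ be the number of ones. For a candidate of count $T$, the inequality of Serfling (1974) states that

$$\mathbb P\Big(s\le\frac{mT}n-\lambda\Big)\le\exp\Big(-\frac{2n\lambda^2}{m(n-m+1)}\Big)\qquad(\lambda>0).$$

Choose $\lambda$ to make the right side equal to $\alpha$. With incumbent count $b$, reject if $s\le mb/n-\lambda$. This rule has level $\alpha$.

Now $\lambda^2\sim x(1-x)nL_n/2$ and $(mg/n)^2\sim(1-x)^2\kappa nL_n$. Since $x<x^*$, the difference $mg/n-\lambda$ is positive and of order $\sqrt{nL_n}$. The variance of $s$ is at most $n/4$. By Chebyshev's inequality, every candidate with $T\le b-g$ is rejected with probability $1-O(1/L_n)$.

**Part (b): the optimizers.** Put $B_0=\lfloor n/2\rfloor$ and $\eta=1/n$. The run halts after $k$ rounds. Each step independently has one of three types.

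- With probability $1-2\eta$ it presents a *weak* candidate, $g$ below the incumbent. This never changes the state.
- With probability $\eta$ it presents a *strong* candidate. If that candidate survives, the round ends.
- With probability $\eta$ it is idle, and the round ends.

Each vector is uniformly random given its count and the past.

For the forgetful class, $k=\lfloor\frac13\log_2n\rfloor$, and a strong candidate in round $i$ is $2^{k-i}$ above the incumbent. If one is rejected and its round ends idly, it is lost, because later rounds add at most $2^{k-i}-1$.

For the full class, $k=\lfloor n/\ln n\rfloor$, and a strong candidate is $1$ above the incumbent. This optimizer also halts as soon as a strong candidate is rejected, which is then lost.

In both cases $\ln k\sim L_n$, all counts are $n/2+o(n)$, and the strong and weak counts differ by $D=g+O(n^{1/3})$.

Given the whole past before step $t$, let $r_t$ be the probability that the auditor would reject a strong candidate. Let $f_t$ be the expected fraction of rows it would skip on a weak one.

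**Lemma 6** (Saving forces risk). *There is $\nu>0$, depending only on $\kappa$ and $\varepsilon$, such that for all large $n$, uniformly over auditors and histories, $f_t>x^*+\varepsilon$ implies $r_t\ge e^{-(1-\nu)L_n}$.*

*Proof.* We may assume $x^*+\varepsilon<1$. Put $x=x^*+\varepsilon/2$, $m=n-\lceil xn\rceil$ and $\xi=(n-m)/n$. If $f_t>x^*+\varepsilon$, the auditor rejects a weak candidate within $m$ reads with probability at least $\varepsilon/2$. Extend shorter audits to exactly $m$ reads.

Let $T$ be the weak count, and let $j$ and $y$ be the numbers of unread ones and zeros implied by $T$ after $m$ reads. Write $j=\xi T+\Delta$, so that $y=\xi(n-T)-\Delta$. The vector is uniform, so for a weak candidate $j$ is hypergeometric whatever rows are chosen. Thus $\Delta$ has mean $0$ and variance at most $n/4$. With probability at least $\varepsilon/4$, a weak candidate is therefore rejected within $m$ reads and has $|\Delta|\le\sqrt{n/\varepsilon}$.

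On such a transcript the auditor's own choices cancel from the likelihood ratio of strong to weak, which is

$$\Lambda=\frac{\binom{n-m}{j+D}\big/\binom n{T+D}}{\binom{n-m}{j}\big/\binom nT}=\prod_{i=1}^D\frac{y-i+1}{n-T-i+1}\cdot\frac{T+i}{j+i}=\prod_{i=1}^D\frac{1-\frac{\Delta+(1-\xi)(i-1)}{\xi(n-T-i+1)}}{1+\frac{\Delta+(1-\xi)i}{\xi(T+i)}}.$$

Here $T\sim n/2$, $D^2/n=(\kappa+o(1))L_n$ and $D|\Delta|/n=O(\sqrt{L_n})$. Both inner fractions tend to zero uniformly. Taking logarithms,

$$\ln\Lambda=-\frac{2(1-\xi)D^2}{\xi n}+o(L_n)=-\Big(\frac{2\kappa(1-x)}x+o(1)\Big)L_n .$$

Since $x>x^*$, we have $2\kappa(1-x)/x<1$. Finally, $r_t$ is at least $\varepsilon/4$ times the least such $\Lambda$, and $L_n\to\infty$. □

**Little risk is available.** Let $\zeta$ be the step at which the run halts or, if earlier, the first step at which a round containing a rejected strong candidate ends idly. This is an almost surely finite stopping time. If there is no loss, the run ends at $\zeta$ with all $k$ rounds completed.

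Let $V$ count the strong candidates rejected up to $\zeta$. For the full class, $V\le1$. For the forgetful class, after each such rejection the next step that is not weak is idle with probability $1/2$, and that step is then $\zeta$. So in both cases $\mathbb P(V>i)\le2^{-i}$, and

$$\eta\,\mathbb E\sum_{t\le\zeta}r_t=\mathbb EV\le2 .$$

Let $H$ be the number of steps $t\le\zeta$ with $f_t>x^*+\varepsilon$, and put $t_0=k/(4\eta)$. By Lemma 6,

$$\mathbb EH\le\frac2\eta\,e^{(1-\nu)L_n}=o(t_0).$$

**From risk to rows.** Let $Z_t$ be the fraction of rows skipped if step $t$ is weak, and $1$ otherwise. Its conditional mean $\bar Z_t$ is at most $f_t+2\eta$. Each of the following has probability $1-o(1)$, uniformly over auditors.

1. Fewer than $k$ of the first $\lfloor t_0\rfloor$ step types are strong or idle. This follows from Chebyshev's inequality, since their number has mean and variance at most $k/2$.
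2. $H\le\varepsilon t_0$, by Markov's inequality.
3. $\sum_{s\le\min(t,\zeta)}(Z_s-\bar Z_s)\le\varepsilon t$ for all $t\ge t_0$. By the Azuma–Hoeffding inequality, this fails with probability at most $\sum_{t\ge t_0}e^{-\varepsilon^2t/2}$.

Suppose all three hold and there is no loss. Completing $k$ rounds takes at least $k$ steps that are not weak, so $\zeta\ge t_0$. Counting idle steps as fully skipped only raises the average. The fraction of presented rows skipped is therefore at most

$$\frac1\zeta\sum_{t\le\zeta}Z_t\le\varepsilon+2\eta+(x^*+\varepsilon)+\frac H\zeta\le x^*+4\varepsilon$$

for large $n$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □
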